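# Small Semidefinite Relaxations of Conic Quadratic Knapsack Polytopes with Generalized Upper Bounds

Claude

*Autonomous unpublished manuscript*

We construct semidefinite relaxations of the 0–1 set defined by one conic quadratic knapsack constraint and disjoint generalized upper bound (GUB) constraints. There are $n$ items, each feasible by itself, and the data are nonnegative $L$-bit integers. A relaxation of size polynomial in $n$, $L$ and $1/\varepsilon$ satisfies all extended GUB cover inequalities to within an additive $\varepsilon$, with no separation or extension step. A relaxation of size $(nL)^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$ approximates the whole convex hull within a factor $1+\varepsilon$. For a linear knapsack constraint, this factor is reached with size polynomial in $n$ and $1/\varepsilon$. The main tool is a method for comparing long integers by short fingerprints whose error bound has a sum-of-squares proof of constant degree.

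*Key words:* programming: integer, nonlinear, semidefinite; cover inequalities; extended formulations

## 1. Introduction

Suppose that items with independent normal weights must fit into a knapsack with a prescribed probability above one half. On binary vectors this requirement reads $ax+\omega\sqrt{dx}\le b$, where $a$ holds the means, $d$ holds the variances, and $\omega$ is a normal quantile. In many models the items $N=\{1,\dots,n\}$ are also partitioned into nonempty *GUB-sets* $Q_1,\dots,Q_K$, each of which may contribute at most one item.

For nonnegative rational $a,d,b,\omega^2$, scaling brings the feasible set to the form

$$
X=\Big\{x\in\{0,1\}^N:\ ax+\sqrt{dx}\le b,\quad \sum_{i\in Q_k}x_i\le1,\ k=1,\dots,K\Big\},
$$

where all data are nonnegative integers below $2^L$. We assume throughout that every item is feasible by itself; other items can be deleted. We identify binary vectors with sets, write $w(S)=\sum_{i\in S}w_i$, and let $\mathcal G$ be the family of sets that satisfy the GUB constraints.

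Atamtürk and Narayanan (2009) study cover inequalities for $X$ without GUB constraints. Atamtürk, Muller, and Pisinger (2013) use the GUB-sets to extend these inequalities. They separate and extend covers heuristically, obtain large computational gains, and propose lifting as the next step. Qian et al. (2026) describe the convex hull when the right-hand side is a continuous variable. Fixing that variable gives only a relaxation of $\operatorname{conv}(X)$. Goyal and Ravi (2010) give a polynomial-time approximation scheme for optimization without GUB constraints.

Obtaining the strength of *all* the cover inequalities is difficult even when $d=0$. Separation is $\mathcal{NP}$-hard for covers (Klabjan et al. 1998) and for extended covers (Del Pia et al. 2022). Extended formulations offer another route. Van Vyve and Wolsey (2006) asked for small linear formulations that approximate the knapsack polytope within a factor $1+\varepsilon$. Bienstock (2008) obtained size $n^{O(1/\varepsilon^2)}$, and the analysis of the Lasserre hierarchy by Karlin et al. (2011) gives semidefinite size $n^{O(1/\varepsilon)}$. Bazzi et al. (2018) and Fiorini et al. (2021) use monotone formulas to obtain quasi-polynomial linear relaxations that capture cover-type inequalities of a linear knapsack.

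The contribution of this paper is an explicit family of semidefinite relaxations of $X$ with three guarantees (Theorem 1).

1. Size $(nL/\varepsilon)^{O(1)}$ suffices to satisfy every extended GUB cover inequality to within an additive $\varepsilon$.
2. Size $(nL)^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$ suffices to lie inside $(1+\varepsilon)\operatorname{conv}(X)$. This accounts for every lifted cover inequality and every other facet.
3. If $d=0$, size $(n/\varepsilon)^{O(1)}$ suffices for the second guarantee.

To our knowledge, each statement is new even for a linear knapsack without GUB constraints. The third answers the semidefinite version of the question of Van Vyve and Wolsey. We do not settle its linear version.

The proof simulates the dynamic program over profits (see Ibarra and Kim 1975) that verifies a given inequality. The table of that program depends on the inequality, so its entries are unknown when the relaxation is built. We show how one small semidefinite program can nevertheless compare the partial weights of a solution with any constants chosen later.

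In §2 we show that a valid inequality can be verified on a few linear knapsacks. In §3 we develop the comparison method. In §4 we build the relaxation and prove the guarantees, and §5 concludes.

## 2. Cover Inequalities

A set $T$ is a *cover* if $a(T)+\sqrt{d(T)}>b$. Let $\alpha\in\mathbb Z_+^N$ and $z\in\mathbb Z_+$. A set $S\in\mathcal G$ *violates* $\alpha x\le z$ if $\alpha(S)>z$. The inequality is valid for $X$ exactly when every violating set is a cover. The *extended GUB cover inequalities* of Atamtürk et al. (2013) are the valid inequalities of this form with $\alpha\in\{0,1\}^N$.

An *option* of a GUB-set is one of its items or the empty choice $0$, for which $a_0=d_0=\alpha_0=0$.

### 2.1. Certifying an Inequality with Few Covers

For $\lambda\ge0$ define the weights $w_\lambda=d+\lambda a$. A *certificate* for $\alpha x\le z$ is a family $\mathcal T$ of covers with the following property: for every $\lambda\ge0$ and every violating $S$, some $T\in\mathcal T$ has $w_\lambda(T)\le w_\lambda(S)$.

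**Example.** Consider the instance of Atamtürk et al. (2013), with $a=(3,4,2,3,1)$, $d=(2,1,2,1,10)$, $b=7$, and GUB-sets $\{1,2\}$ and $\{3,4,5\}$. The lightest set violating $x_1+x_2+x_4+x_5\le1$ is $\{2,4\}$ for $\lambda\le1$, is $\{1,4\}$ for $1\le\lambda\le9/2$, and is $\{1,5\}$ for $\lambda\ge9/2$. These three covers form a certificate.

**Proposition 1.** *A valid inequality $\alpha x\le z$ has a certificate with at most*

*(a) one member, if $d=0$;*

*(b) $n^2$ members, if $\alpha\in\{0,1\}^N$;*

*(c) $(n+1)^{O(\Delta)}$ members, if $\alpha\in\{0,\dots,\Delta\}^N$ with $\Delta\ge1$.*

**Proof.** It suffices to collect a lightest violating set for each $\lambda$. Part (a) is immediate.

For (b), a lightest violating set is found by taking the lightest item with $\alpha_i=1$ in each GUB-set and keeping the $z+1$ lightest of these. This uses only an ordering of the items by weight. Two weight functions that are not identical cross at most once, so $\binom n2+1\le n^2$ orderings serve all $\lambda$.

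For (c), consider a zero-sum sequence of nonzero integers in $[-\Delta,\Delta]$. Order it by adding a positive term when the partial sum is nonpositive, and a negative term otherwise. All partial sums lie in $\{1-\Delta,\dots,\Delta\}$. Hence some block of at most $2\Delta$ terms sums to zero, and the whole sequence splits into such groups.

Apply this to the differences, GUB-set by GUB-set, between two sets with equal $\alpha$-value. It follows that a set is lightest for its $\alpha$-value if and only if no value-preserving change in at most $2\Delta$ GUB-sets lowers its weight. This is decided by the signs of at most $(n+1)^{4\Delta}$ affine functions of $\lambda$. Keep one lightest set for each sign pattern and each attainable value above $z$. □

**Remark.** Since $\sqrt D=\inf_{\lambda>0}(D/\lambda+\lambda/4)$, one of the greedy sets in (b) solves the single-variable extension problem OPT of Atamtürk et al. (2013). Thus OPT is polynomially solvable, by a parametric argument going back to Ishii et al. (1981). Their Proposition 3 states that OPT is $\mathcal{NP}$-hard. Its proof answers "yes" whenever $E>l+D$, which disregards the constraint $s\le D$ on the slack variable.

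For general coefficients we use the halving argument of Gusfield (1980). Fix $K'\ge1$ GUB-sets on which every selection has $\alpha$-value at most $A$. For an integer $t$ between $0$ and the largest such value, let $W_t(\lambda)$ be the least weight of a selection with value at least $t$. This concave function has at most

$$
(n+1)(2A+2)^{\lceil\log_2K'\rceil}\tag{1}
$$

linear pieces. Indeed, one GUB-set gives at most $n+1$ pieces. After the GUB-sets are split into two halves, $W_t$ is a minimum of at most $A+1$ sums of two such functions. Each piece is the weight function of one selection.

A slightly weaker inequality has a much smaller certificate.

**Proposition 2.** *Let $\alpha x\le z$ be valid, with $z\ge1$, and let $p\ge10$ be an integer. Then $\alpha x\le\lfloor(1+10/p)z\rfloor$ has a certificate with $n^{O(1)}p^{O(\log p)}$ members.*

**Proof.** Every $\alpha_i$ is at most $z$, because single items are feasible. Fix $\lambda$ and $S\in\mathcal G$ with $\alpha(S)>(1+10/p)z$. After deleting items we may assume that also $\alpha(S)\le3z$. We replace $S$ by a set that is no heavier, loses at most $10z/p$ in value, and belongs to a small family independent of $\lambda$ and $S$. The new set has value above $z$, so it is a cover.

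*Large items.* Call item $i$ large if $\alpha_i>z/p$, and give it the class $\lfloor p^2\alpha_i/z\rfloor$. There are at most $p^2$ classes. For each class, rank the GUB-sets that meet it by their lightest item in the class. Select the first $3p^2$, or all if there are fewer. The *kernel* consists of all selected GUB-sets. It has at most $3p^4$ members, and $n^2$ kernels serve all $\lambda$.

The set $S$ has fewer than $3p$ large items and fewer than $3p^2$ items of value above $z/p^2$. Suppose that it has a large item $i$ outside the kernel. Among the $3p^2$ GUB-sets selected for the class of $i$, one has a current option of value at most $z/p^2$. Replace this option by that GUB-set's lightest item in the class, and delete $i$. The weight does not increase, the value drops by at most $2z/p^2$, and neither of the two counts changes.

Repeating this step loses at most $6z/p$. It leaves a set $S_1\cup S_2$, where $S_1$ lies in the kernel and $S_2$ consists of non-large items outside it.

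*Inside the kernel.* Put $\alpha'_i=\lfloor p^5\alpha_i/z\rfloor$. Replace $S_1$ by a lightest selection from the kernel with $\alpha'$-value at least $\alpha'(S_1)$. This loses at most $3p^4z/p^5=3z/p$. By (1) with $K'\le3p^4$ and $A=3p^9$, a family of $n\,p^{O(\log p)}$ selections per kernel suffices.

*Outside the kernel.* Use the greedy method for multiple-choice knapsacks (Sinha and Zoltners 1979) on the non-large items. Start with the empty set. Among the changes in one GUB-set that increase the value, repeatedly make one with the least ratio of weight increase to value increase, breaking ties by index. There are at most $n$ steps, and each adds at most $z/p$ to the value.

Every set in this chain minimizes $w_\lambda-\mu\alpha$ for some $\mu\ge0$. This holds initially with $\mu=0$. If it holds for the current set, the next ratio $\mu'$ is at least $\mu$, and both the current and the next set are minimizers for $\mu'$.

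Let $T_2$ be the last set in the chain with $\alpha(T_2)\le\alpha(S_2)$. Its minimizing property gives $w_\lambda(T_2)\le w_\lambda(S_2)$. Also $\alpha(T_2)\ge\alpha(S_2)-z/p$, since the chain ends with a set of maximum value. The chain depends only on the order of $O(n^2)$ ratios that are affine in $\lambda$. Hence $O(n^5)$ sets per kernel suffice.

The certificate consists of those unions of an inside set and an outside set, for the same kernel, whose value exceeds $z$. □

### 2.2. Reduction to Linear Knapsacks

A *dyadic interval of level* $r$ is a set $J=\{v_0,\dots,v_1-1\}$, where $v_0$ is a nonnegative multiple of $2^r$ and $v_1=v_0+2^r$. Put $v(S)=b-a(S)$, and define

$$
w^J=d+(v_0+v_1)a,\qquad b^J=(v_0+v_1)b-v_0v_1 .
$$

The constraint $w^Jx\le b^J$ is the usual secant relaxation of $dx\le v^2$ on $[v_0,v_1]$.

**Proposition 3.** *If $S\in X$ and $v(S)\in J$, then $w^J(S)\le b^J$. If $\alpha x\le z$ has a certificate with at most $m$ members, then $\{0,\dots,2^L-1\}$ has a partition $\mathcal J$ into at most $mL+1$ dyadic intervals such that $w^J(S)>b^J$ for every $J\in\mathcal J$ and every violating $S$.*

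**Proof.** With $v=v(S)$ we have

$$
w^J(S)-b^J=d(S)-(v_0+v_1)v+v_0v_1=d(S)-v^2+(v-v_0)(v-v_1).\tag{2}
$$

A feasible $S$ has $d(S)\le v^2$, which proves the first claim.

Start with the whole range, and bisect an interval whenever $v_0<v(T)<v_1$ for some $T$ in the certificate. Each $T$ causes at most $L$ bisections. For a final interval $J$ and any such $T$, we have $w^J(T)>b^J$. If $v(T)\ge0$, this follows from $d(T)>v(T)^2$ and the last expression in (2). If $v(T)<0$, it follows from the middle expression. Now apply the definition of a certificate with $\lambda=v_0+v_1$. □

**Example (Continued).** The three covers have $v(T)=0,1,3$. With $L=4$, the partition is $\{0\},\{1\},\{2\},\{3\},\{4,\dots,7\},\{8,\dots,15\}$. For $J=\{2\}$ the linear knapsack is $17x_1+21x_2+12x_3+16x_4+15x_5\le29$. Its binary solutions that obey the GUB constraints satisfy $x_1+x_2+x_4+x_5\le1$.

## 3. Comparing Numbers in a Semidefinite Program

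The partition $\mathcal J$ depends on the inequality, and there are exponentially many dyadic intervals. We therefore need a small program that provides an approximate indicator for every one of them.

### 3.1. Registers and Rules

A *register* is a function from $X$ to a specified finite set of values. A *rule* is a condition on at most three registers that holds at every point of $X$. Fix finite lists of registers and rules. An *assignment* gives values to registers and need not come from a point of $X$.

A real function of the full assignment is *$j$-local* if it depends on at most $j$ registers. It has *degree $j$* if it is a sum of $j$-local functions. Square brackets denote indicator functions.

We use the level-$\kappa$ relaxation of Lasserre (2001). It has a variable $\pi(\sigma)$ for each assignment $\sigma$ to at most $2\kappa$ registers, and the following constraints.

- $\pi(\varnothing)=1$, and $\pi(\sigma)=0$ if $\sigma$ breaks a rule.
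- If $\sigma$ has fewer than $2\kappa$ registers, then $\pi(\sigma)$ is the sum of $\pi$ over the extensions of $\sigma$ to any one further register.
- The matrix $(\pi(\sigma\cup\sigma'))$, indexed by assignments to at most $\kappa$ registers, is positive semidefinite. Conflicting assignments give a zero entry.

For fixed $\kappa$, the size is polynomial in the number of registers and the number of their values. Every point of $X$ gives a solution. Every solution defines a linear functional $\mathbb E$ on functions of degree $2\kappa$, with $\mathbb E[\sigma]=\pi(\sigma)$ and $\mathbb Ef^2\ge0$ for $f$ of degree $\kappa$.

A local function is *null* if it vanishes whenever the rules among its registers hold. Write $f\equiv g$ if $f-g$ is a sum of null $O(1)$-local functions. Write $f\preceq g$ if $g-f\equiv\sum_j f_j^2$ with all $f_j$ of degree $O(1)$. The constants here are absolute. We use three facts.

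- A nonnegative $O(1)$-local function is $\succeq0$. So is a positive semidefinite quadratic form evaluated at functions of degree $O(1)$.
- Any number of relations can be scaled by nonnegative numbers and added without raising the degree.
- A relation $\preceq$ can be multiplied by a function that is $\succeq0$, and a relation $\equiv$ by any function of degree $O(1)$. Degrees then add.

Multiplications below are nested only to an absolute constant depth. Hence there is an absolute constant $\kappa$ for which every derived relation $f\preceq g$ implies $\mathbb Ef\le\mathbb Eg$. We fix this $\kappa$.

### 3.2. Fingerprints

Fix $\ell\ge2$ and $0<\delta\le1/\ell$. A *number* is a function $Y:X\to\{0,\dots,2^{\ell'}-1\}$, with $\ell'\le\ell$, whose bits are registers. Let $Y^s$ be $Y$ with the bits below position $s$ cleared. The members of a dyadic interval $I$ of level $s$ share their bits in positions at least $s$; these are the *bits of $I$*. Thus $Y\in I$ exactly when $Y^s=\min I$.

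Comparing numbers through fingerprints of their prefixes is a standard idea (Nisan 1993). Here the error bound must also be provable in the sense of §3.1. For this we combine the low-degree extension of Babai et al. (1991) with random walks on an expander (Ajtai et al. 1987).

Let $h\ge2$ be the least integer with $h^h\ge\ell$, and let $q$ be a prime with $16h^4\le q\le32h^4$. Then $q^h=\ell^{O(1)}$. Identify the bit positions with distinct points of the grid $\{0,\dots,h-1\}^h\subseteq\mathbb F_q^h$. For an $\ell$-bit integer $y$, let $P_y$ be the polynomial over $\mathbb F_q$, of degree less than $h$ in each variable, that takes the bits of $y$ at these points and vanishes on the rest of the grid.

A *step* in $\mathbb F_q^h$ adds $\beta(1,\theta,\dots,\theta^{h-1})$ for one of the $q^2$ pairs $(\beta,\theta)\in\mathbb F_q^2$, as in Alon et al. (1992). Let $M$ be the operator that averages a function over one step. It is symmetric, and the additive characters are its eigenvectors. The eigenvalue of the character indexed by $c\ne0$ is the fraction of $\theta$ with $\sum_jc_j\theta^{j-1}=0$. It lies in $[0,h/q]$.

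Let $\tau$ be the least positive integer with $q^{\tau/2}\ge\delta^{-2}$. For each number $Y$ and each level $s$, add the following registers:

- the value $P_{Y^s}(\xi)$, for each point $\xi\in\mathbb F_q^h$;
- the univariate restriction of $P_{Y^s}$, for each axis-parallel line;
- the tuple of values of $P_{Y^s}$, for each walk with at most $\tau$ vertices.

Since $q^\tau\le q\delta^{-4}$, there are $(\ell/\delta)^{O(1)}$ such registers, each with $(\ell/\delta)^{O(1)}$ values. Add the following rules.

- (R1) A line register agrees with each point register on its line. The point register at a bit position at least $s$ equals that bit of $Y$.
- (R2) A walk register consists of the point register of its first vertex, followed by the register of the rest of the walk.
- (R3) A walk register at level $s$ equals the one at level $s+1$ plus bit $s$ of $Y$ times the tuple of $P_{2^s}$. At the top level $\ell'$ it is zero.

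For a dyadic interval $I$ of level $s$, let $e_Y(I)$ be the fraction of walks with $\tau$ vertices whose level-$s$ register equals the tuple of $P_{\min I}$. This function has degree one and satisfies $0\preceq e_Y(I)\preceq1$. It is our substitute for $[Y\in I]$.

**Proposition 4.** *Let $\chi$ be the indicator that $Y$ differs from $I$ in a given bit of $I$. Then $\chi\,e_Y(I)\preceq\delta\chi$.*

**Proof.** Let $u(\xi)$ indicate that the point register at $\xi$ equals $P_{\min I}(\xi)$. For a family $f$ indexed by $\mathbb F_q^h$, let $\bar f$ be its average and $\|f\|^2$ the average of its squares. Put $\rho=h^2/q$.

For an axis-parallel line $\Gamma$ and a point $\xi_0\in\Gamma$,

$$
\frac1q\sum_{\xi\in\Gamma}(1-u(\xi))\ \succeq\ \Big(1-\frac hq\Big)(1-u(\xi_0)).\tag{3}
$$

To see this, use (R1) to replace both sides by functions of the line register alone. The inequality then holds for each value of that register, because distinct polynomials of degree less than $h$ agree at fewer than $h$ points.

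Start at the given bit position and average (3) over the $h$ coordinate directions in turn. This gives $1-\bar u\succeq(1-h/q)^h\chi\succeq(1-\rho)\chi$. Multiplying by $\chi$, we obtain

$$
\chi\bar u\preceq\rho\chi.\tag{4}
$$

Let $f_j(\xi)$ be the fraction of walks with $j$ vertices, starting at $\xi$, whose register equals the tuple of $P_{\min I}$. Put $f_0=1$. Every $f_j(\xi)$ has degree one, and $e_Y(I)=\bar f_\tau$. By (R2),

$$
f_{j+1}(\xi)\equiv u(\xi)\,(Mf_j)(\xi).
$$

Write $Mf_j=\bar f_j+\varphi$. The eigenvalue bound and the nonnegativity of variance are inequalities between quadratic forms. They give $\|\varphi\|^2\preceq\rho\|f_j\|^2$ and $\bar f_j^{\,2}\preceq\|f_j\|^2$. At each point $\xi$ we also have

$$
2u\bar f_j^{\,2}+2\varphi^2-u(\bar f_j+\varphi)^2=u(\bar f_j-\varphi)^2+2(1-u)\varphi^2\succeq0 .
$$

Average this over $\xi$, multiply by $\chi$, and use (4):

$$
\chi\|f_{j+1}\|^2\preceq2\chi\bar u\bar f_j^{\,2}+2\chi\|\varphi\|^2\preceq4\rho\,\chi\|f_j\|^2.\tag{5}
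$$

The degree used in (5) is independent of $j$, and these relations are chained by scaling and addition only. Since $4\rho\le q^{-1/2}$, we get $\chi\|f_\tau\|^2\preceq\delta^2\chi$. Finally,

$$
\bar f_\tau\preceq\frac\delta2+\frac{\bar f_\tau^{\,2}}{2\delta}\preceq\frac\delta2+\frac{\|f_\tau\|^2}{2\delta},
$$

and multiplication by $\chi$ proves the claim. □

**Proposition 5.** *If $\mathcal I$ is a partition of $\{0,\dots,2^{\ell'}-1\}$ into dyadic intervals, then*

$$
0\preceq\sum_{I\in\mathcal I}e_Y(I)-1\preceq(|\mathcal I|-1)\delta .
$$

**Proof.** For the whole range, (R3) gives $e_Y\equiv1$. Let $I$ have level $s+1$, lower half $I_0$ and upper half $I_1$, and let $B$ be bit $s$ of $Y$. By (R3), $[B=j]\,e_Y(I_j)\equiv[B=j]\,e_Y(I)$ for $j=0,1$. Therefore

$$
e_Y(I_0)+e_Y(I_1)-e_Y(I)\equiv[B=1]\,e_Y(I_0)+[B=0]\,e_Y(I_1).
$$

The right-hand side is $\succeq0$, and it is $\preceq\delta$ by Proposition 4. Add these relations over the $|\mathcal I|-1$ bisections that produce $\mathcal I$. □

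### 3.3. Tests

Next we make the approximate indicators respect arithmetic. A *test* consists of:

- at most three numbers $Y_j$, with levels $s_j$;
- a 0–1 function $g$ of one register, called the *trigger*;
- a Boolean formula $F$ in the bits of the $Y_j$ in positions at least $s_j$, which is true at every point of $X$ with $g=1$.

Formulas have binary AND and OR gates, and their leaves are literals or constants.

We implement a test by the game of Karchmer and Wigderson (1990), which Bazzi et al. (2018) and Fiorini et al. (2021) also use to build relaxations. Add a binary register for each node of $F$. The root equals $g$. An AND node passes its register value to both children. An OR node with value one passes it to its first true child and gives zero to the other. An OR node with value zero gives zero to both.

The rules state that the root equals $g$, that an AND node equals each child, that an OR node is the sum of its children, and that a leaf register is at most the truth value of the leaf.

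**Proposition 6.** *Let $I_j$ be dyadic intervals of levels $s_j$ on whose bits $F$ is false. Then $g\prod_je_{Y_j}(I_j)\preceq\delta$.*

**Proof.** Evaluate $F$ on the bits of the $I_j$. Descend from the root to both children of an OR node and to one false child of an AND node. All leaves reached are false, and the rules give $g\equiv\sum_iB_i$, where the $B_i$ are the registers of these leaves.

A constant false leaf has $B_i\equiv0$. Any other leaf has $B_i\equiv B_i\chi$, where $\chi$ indicates that some $Y_j$ differs from $I_j$ in the bit read by that leaf. Bound the other factors by one and apply Proposition 4. This gives $B_i\prod_je_{Y_j}(I_j)\preceq\delta B_i$. Summing over $i$ gives the bound $\delta g\preceq\delta$. □

## 4. The Relaxation

### 4.1. Construction

Given a rational $0<\gamma\le1$, put

$$
\ell=2L+2+\lceil\log_2n\rceil,\qquad U=2^\ell,\qquad\delta=\frac{\gamma}{10n\ell^3}.
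$$

For every dyadic $J\subseteq\{0,\dots,2^L-1\}$ we have $w^J(N)<U$.

For $S\in X$, let the register $y_k$ be the option chosen in $Q_k$. The numbers are the $L$-bit number $v=v(S)$ and the $\ell$-bit numbers

$$
Z_{r,k}=w^{J_r}\big(S\cap(Q_1\cup\dots\cup Q_k)\big),\qquad0\le r\le L,\quad0\le k\le K,
$$

where $J_r$ is the dyadic interval of level $r$ that contains $v(S)$. Each number receives the fingerprints of §3.2. We add two kinds of tests.

*Addition tests.* Take any $r$, any $k\ge1$, any option $i$ of $Q_k$, and any levels $s,s'$. Let $J,I,I'$ be the intervals of levels $r,s,s'$ containing $v$, $Z_{r,k-1}$ and $Z_{r,k}$. The trigger is $[y_k=i]$, and the formula states

$$
\min I+w_i^J\le\max I'.\tag{6}
$$

*Capacity tests.* Take any $r$ and $s$. Let $J,I$ be the intervals of levels $r,s$ containing $v$ and $Z_{r,K}$. The trigger is $1$, and the formula states

$$
\min I\le b^J.\tag{7}
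$$

Statement (6) holds when $y_k=i$, because then $Z_{r,k}=Z_{r,k-1}+w_i^J$. Statement (7) holds by Proposition 3.

Each statement involves a bounded number of additions, subtractions, multiplications and comparisons of $O(\ell)$-bit integers. These operations have bounded fan-in circuits of depth $O(\log\ell)$ that are constructible in polynomial time (Wegener 1987, Chapter 3). Unfolding the circuits gives formulas of size $\ell^{O(1)}$.

Let $R_\gamma$ be the image of the resulting level-$\kappa$ relaxation under $x_i=\mathbb E[y_k=i]$, $i\in Q_k$. The program has size $(nL/\gamma)^{O(1)}$ and can be written down in time polynomial in that size. Clearly $\operatorname{conv}(X)\subseteq R_\gamma\subseteq[0,1]^N$.

### 4.2. Strength of the Relaxation

Neither inequalities nor certificates enter the construction. They are used only in the analysis.

**Proposition 7.** *If $\alpha x\le z$ has a certificate with at most $m$ members, where $m\ge1$, then every $x\in R_\gamma$ satisfies*

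$$
\alpha x\le z+\gamma\,m\,\alpha(N).
$$

**Proof.** Put $A=\alpha(N)$. We may assume $z<A$. Let $\Pi=\sum_k\alpha_{y_k}$, so that $\mathbb E\Pi=\alpha x$. Take the partition $\mathcal J$ of Proposition 3. It has at most $m\ell$ members. Fix $J\in\mathcal J$, let $r$ be its level, and write $e=e_v(J)$.

*The table.* For an integer $t$, let $W_k(t)$ be the least $w^J$-weight of a selection from $Q_1,\dots,Q_k$ with $\alpha$-value at least $t$. Put $W_k(t)=U$ if there is none. For each option $i$ of $Q_k$,

$$
W_k(t+\alpha_i)\le W_{k-1}(t)+w_i^J.\tag{8}
$$

Using at most $\ell$ bisections, partition $\{0,\dots,U-1\}$ into dyadic intervals that each lie in $[0,W_k(t))$ or in $[W_k(t),U)$. Let $H_k(t)$ be the sum of $e_{Z_{r,k}}(I)$ over the intervals of the first kind. Let $G_k(t)$ be the sum over those of the second kind. Thus $G_k(t)$ stands for $[Z_{r,k}\ge W_k(t)]$.

Each sum has at most $\ell$ terms and is $\succeq0$. Proposition 5 gives

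$$
0\preceq G_k(t)+H_k(t)-1\preceq\ell\delta.\tag{9}
$$

In particular, $G_k(t)\preceq1+\ell\delta\preceq2$. Moreover, $G_k(t)\equiv1$ for $t\le0$, $G_k(t)=0$ for $t>A$, and $G_0(t)=0$ for $t\ge1$.

*One step.* Fix $k\ge1$, an option $i$ of $Q_k$, and $t$. Abbreviate $G=G_{k-1}(t)$ and $G'=G_k(t+\alpha_i)$, and define $H,H'$ likewise. If $I$ occurs in $G$ and $I'$ occurs in $H'$, then (8) gives

$$
\max I'<W_k(t+\alpha_i)\le\min I+w_i^J.
$$

So (6) is false for $J,I,I'$. Applying Proposition 6 to each such pair gives $[y_k=i]\,e\,GH'\preceq\ell^2\delta$. Now use the identity

$$
G'-G=G'H-GH'-G'(G+H-1)+G(G'+H'-1).
$$

The first and last products are $\succeq0$, and $G'(G+H-1)\preceq2\ell\delta$ by (9). Hence

$$
[y_k=i]\,e\,\big(G_k(t+\alpha_i)-G_{k-1}(t)\big)\succeq-(\ell^2+2\ell)\delta\succeq-2\ell^2\delta.\tag{10}
$$

*Telescoping.* Put $\Theta_k=\sum_{t=1}^AG_k(t)$, so that $\Theta_0=0$. Sum (10) over the at most $2A$ values $t=1-\alpha_i,\dots,A$. The result is

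$$
[y_k=i]\,e\,(\Theta_k-\Theta_{k-1}-\alpha_i)\succeq-4A\ell^2\delta .
$$

There are at most $2n$ pairs $(k,i)$. Summing over them yields

$$
e\,(\Theta_K-\Pi)\succeq-8nA\ell^2\delta.\tag{11}
$$

*The capacity.* For $t\le z$, (9) gives $e\,G_K(t)\preceq e+\ell\delta$. For $t>z$, either $G_K(t)$ is an empty sum or $W_K(t)>b^J$, by Proposition 3. In the latter case (7) is false for every interval occurring in $G_K(t)$. So $e\,G_K(t)\preceq\ell\delta$ by Proposition 6. Thus $e\,\Theta_K\preceq ze+A\ell\delta$. Together with (11), this gives

$$
e_v(J)\,(z-\Pi)\succeq-9nA\ell^2\delta.\tag{12}
$$

*Combining the intervals.* Let $D=\sum_{J\in\mathcal J}e_v(J)-1$. Proposition 5 gives $0\preceq D\preceq m\ell\delta$. Since $\Pi\succeq0$ and $z<A$, summing (12) gives

$$
z-\Pi=\sum_{J\in\mathcal J}e_v(J)(z-\Pi)-zD+\Pi D\succeq-9nmA\ell^3\delta-mA\ell\delta\succeq-\gamma mA .
$$

Apply $\mathbb E$ to finish the proof. □

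**Theorem 1.** *Let $X$ have nonnegative $L$-bit integer data, let every single item be feasible, and let $0<\varepsilon\le1/2$ be rational. In each case below there is a semidefinite program of the stated size, constructible in time polynomial in that size and the input length, whose projection $R$ contains $\operatorname{conv}(X)$.*

*(a) With size $(nL/\varepsilon)^{O(1)}$, every $x\in R$ satisfies $\alpha x\le z+\varepsilon$ for every extended GUB cover inequality $\alpha x\le z$. For each fixed $\Delta$, the same holds for all valid inequalities with $\alpha\in\{0,\dots,\Delta\}^N$, with an exponent depending on $\Delta$.*

*(b) With size $(nL)^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$, we have $R\subseteq(1+\varepsilon)\operatorname{conv}(X)$.*

*(c) If $d=0$, then $R\subseteq(1+\varepsilon)\operatorname{conv}(X)$ is achieved with size $(n/\varepsilon)^{O(1)}$.*

**Proof.** For (a), combine Propositions 1 and 7. Take $\gamma=\varepsilon/n^3$ for extended GUB covers, and $\gamma=\varepsilon/(n+1)^{O(\Delta)}$ in general.

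For (b), put $p=\lceil12/\varepsilon\rceil$ and $z=np$. Let $m$ be the bound of Proposition 2, and take $R=R_\gamma$ with $\gamma=1/(mnz)$. Given a nonzero $c\in\mathbb R_+^N$, let $\nu=\max_{x\in X}cx>0$ and $\alpha_i=\lfloor zc_i/\nu\rfloor$. Then $\alpha x\le z$ is valid and $\alpha(N)\le nz$. By Propositions 2 and 7, every $x\in R$ satisfies $\alpha x\le(1+10/p)z+1$. Therefore

$$
cx\le\frac\nu z(\alpha x+n)\le\Big(1+\frac{12}p\Big)\nu\le(1+\varepsilon)\nu .
$$

The polytope $\operatorname{conv}(X)$ is down-monotone, so it is described by nonnegativity and inequalities with $c\ge0$. This proves (b).

For (c), Proposition 1(a) allows $m=1$ in the same argument, which gives size $(nL/\varepsilon)^{O(1)}$. The algorithm of Frank and Tardos (1987) replaces $(a,b)$, in polynomial time, by integers with $O(n^3)$ bits. It preserves the sign of the inner product with every vector in $\{0,\pm1\}^{n+1}$, and hence preserves $X$. Applying it first removes the dependence on $L$. □

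Part (a) also applies to programs with many conic rows, such as those tested by Atamtürk et al. (2013). Intersect the relaxations of the rows, and let $x$ lie in the intersection. Every nontrivial extended GUB cover inequality has $z\ge1$, so $x/(1+\varepsilon)$ satisfies all such inequalities for all rows. The resulting upper bound is therefore at most $1+\varepsilon$ times the bound of the linear program containing every one of these cuts.

## 5. Conclusion

We have shown that one semidefinite program of polynomial size supplies all extended GUB cover inequalities of a conic quadratic knapsack, up to any inverse-polynomial error. The same construction approximates the whole polytope with size polynomial in the input and quasi-polynomial in $1/\varepsilon$. For linear knapsacks with GUB constraints, its size is polynomial in both. The exponents are large, and we make no claim about computational performance.

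Semidefiniteness is used only in the random-walk part of Proposition 4. If $q$ is a prime of order $h^2/\delta$, with $q\ge h^2/\delta$, and $\tau=1$, then (4) already proves that proposition. Every other step uses only sums and products of nonnegative local functions. Proposition 7 therefore also holds for a linear program, with $\pi\ge0$ in place of the matrix constraint, of size $(nL/\gamma)^{O(\log\ell)}$.

Two questions are not answered here. One is whether a linear program of polynomial size can match Theorem 1(a). The other is whether the additive error in that statement can be removed at polynomial size.
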